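# When can we reconstruct the ancestral state? Maximum likelihood and trees of arbitrary height

Claude

*Autonomous unpublished manuscript*

**Abstract.** The big bang condition decides whether the ancestral value of a continuous trait can be estimated consistently, provided that the trees are nested and have bounded height. We remove both restrictions for bounded Brownian motion and for Brownian motion on a sphere of any dimension. On every finite tree, one effective resistance determines the minimax error up to constants, and the maximum likelihood estimator attains this error. The same resistance decides whether the leaves retain any information about the root. Thus the Kesten–Stigum bound is exact for these models on all trees, including critical ones. For nested trees of bounded height, we prove that maximum likelihood is consistent exactly under the big bang condition in the Ornstein–Uhlenbeck, reflected Brownian, bounded Brownian and Cox–Ingersoll–Ross models. This answers a question of Vu et al. for all of their examples. Finally, we show that the resistance criterion can fail on tall trees under the Cox–Ingersoll–Ross model.

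**Keywords:** ancestral state reconstruction, maximum likelihood, effective resistance, Kesten–Stigum bound, bounded Brownian motion, spherical Brownian motion.

## 1 Introduction

Ancestral state reconstruction infers the trait of a common ancestor from the traits of its descendants. The trait may be a measurement confined between two bounds (Boucher and Démery, 2016) or a location on the globe (Bouckaert, 2016). Since related species share part of their history, a large sample need not give an accurate answer. We would like to read the attainable accuracy from the tree, and to know whether the maximum likelihood estimator (MLE) achieves it.

Under Brownian motion (BM), Ané (2008) showed that the MLE is consistent exactly when $\mathbf 1^\top\mathbf V_n^{-1}\mathbf 1\to\infty$, where $\mathbf V_n$ is the matrix of shared times. Fan and Roch (2018) introduced the big bang condition for discrete traits. Ho and Dinh (2022) proved that the two conditions agree for nested trees of bounded height. In that setting, Vu et al. (2022) showed that the big bang condition characterizes the existence of a consistent estimator for a class of continuous models. The class includes the Ornstein–Uhlenbeck (OU), reflected BM (RBM), bounded BM (BBM) and Cox–Ingersoll–Ross (CIR) models. Their estimator averages a transform of some of the leaf values, and they asked whether the MLE is consistent as well.

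Without a height bound, the problem contains the reconstruction problem on trees. The Kesten–Stigum (1966) bound says when averages of an eigenfunction retain information about the root. The difficulty is to decide whether a nonlinear method can do better. It cannot for the two-state symmetric model, where the criterion on general trees is electrical (Evans et al., 2000; Pemantle and Peres, 2010). It can for many other chains (Mossel and Peres, 2003; Sly, 2011). Recent preprints settle the three-state and the ferromagnetic four-state symmetric models (OpenAI, 2026). Eldan et al. (2022) studied branching random walks on spheres and gave sufficient conditions for the survival and for the loss of information. To our knowledge, no exact criterion on general trees was known for BBM or spherical BM.

In this paper, we give such a criterion, together with the minimax error on every finite tree and the optimality of the MLE (Theorem 3.1). We then answer the question about the MLE for all four models above (Theorem 4.3). We also show that under the CIR model, nonlinear methods can succeed on tall trees where the corresponding criterion fails (Theorem 4.4).

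The main idea is to follow Fisher information from the leaves to the root. It adds at a branching point. Along an edge it decays at least as fast as the conductance of a suitable electrical network, by a sharp inequality on the sphere (Bakry and Émery, 1985; Dolbeault et al., 2014). The closest precedent for this argument is the use of an additive symmetrized entropy for finite chains by Formentin and Külske (2009). For the MLE, we prove bounds on all moments of the score that are uniform over trees, and then use the method of Ibragimov and Has'minskii (1981).

## 2 Mathematical formulation

A tree $\mathbb T$ is finite and rooted, with known positive edge lengths. The *depth* of a point is its distance from the root. Leaf $i$ has depth $t_i$, and the most recent common ancestor of leaves $i,j$ has depth $t_{ij}$. Every tree is built from single leaves by two operations:

- *adding a stem*: attach the root to a new root by an edge of length $t$;
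- *joining*: identify the roots of two trees that each have at least one edge.

A *unit flow* $\theta$ gives the leaves nonnegative weights $\theta_i$ with sum one. Let $\theta_e$ be the total weight below the edge $e$.

**Definition 2.1.** For $\kappa\ge0$, the resistance and conductance of $\mathbb T$ are
$$
R_\kappa(\mathbb T)=\min_\theta\sum_e\theta_e^2\int_e e^{\kappa s}\,ds,\qquad C_\kappa(\mathbb T)=1/R_\kappa(\mathbb T),
$$
where the integral runs over the depths covered by $e$.

Equivalently, $C_\kappa=\mathbf 1^\top\mathbf V^{-1}\mathbf 1$ with $V_{ij}=\int_0^{t_{ij}}e^{\kappa s}ds$. Joining adds conductances. A stem of length $t$ changes $R$ to $e^{\kappa t}R+\int_0^te^{\kappa s}ds$, where $R=0$ for a single leaf. Hence, along a stem,
$$
R'=\kappa R+1,\qquad C'=-\kappa C-C^2. \tag{2.1}
$$

The trait starts from $\rho$ at the root and follows a known Markov process along each edge. Sister lineages evolve independently from their common starting value. Only the leaf values $Y_i$ are observed. Our main theorem concerns two models.

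- **Spherical BM** is the diffusion with generator $\Delta/2$ on the unit sphere $S^d\subset\mathbb R^{d+1}$, $d\ge1$.
- **BBM** is standard BM on $[0,\pi]$, reflected at both ends. It is the absolute value of the angle of a BM on $S^1$, and this also holds jointly on a tree. For this model we set $d=1$.

Other variances, radii and interval lengths amount to rescaling the edges.

Let $P_x$ be the law of the leaves when the root state is $x$, and let $L(x)=L(x;y)$ be its density. The MLE $\hat\rho$ is any measurable maximizer of $L$. An estimator is *consistent* along a sequence of trees if it converges in probability to $\rho$ for every $\rho$. To measure whether any information is left, we use
$$
D(\mathbb T)=\sup_{x,x'}d_{\rm TV}(P_x,P_{x'}).
$$

A nested sequence $(\mathbb T_n)$ satisfies the *big bang condition* if, for every $s>0$, the number of leaves of $\mathbb T_n$ truncated at depth $s$ tends to infinity. For nested trees of bounded height, this is equivalent to $C_0(\mathbb T_n)\to\infty$ (Ho and Dinh, 2022, Theorem 1).

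The letter $K$ denotes a positive constant that may change from line to line. It never depends on the tree.

## 3 A necessary and sufficient condition on trees of arbitrary height

Throughout this section, $R=R_d(\mathbb T)$, $C=1/R$, and
$$
c_d=\frac{4d-1}{4(d+2)^2}.
$$

**Theorem 3.1.** *The following statements hold under spherical BM and under BBM.*

*(i) For every tree,*
$$
\frac1{1+R}\le D(\mathbb T)\le\frac{\pi}{2\sqrt{c_dR}}.
$$

*(ii) For every tree,*
$$
\frac{\min(1,R)}K\le\inf_{\tilde\rho}\sup_\rho \mathbb E_\rho\,\mathrm{dist}(\tilde\rho,\rho)^2\le\sup_\rho\mathbb E_\rho\,\mathrm{dist}(\hat\rho,\rho)^2\le K\min(1,R).
$$
*The infimum is over all estimators. On the sphere, dist is geodesic distance and $K$ depends only on $d$. Under BBM, the suprema are over a fixed nondegenerate closed interval in $(0,\pi)$, on which $K$ depends.*

*(iii) For an arbitrary sequence of trees, the following are equivalent: a consistent estimator exists; the MLE is consistent; $C_d(\mathbb T_n)\to\infty$.*

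By (i), all information about the root is lost exactly when $C_d(\mathbb T_n)\to0$. Section 3.1 proves the limitations that apply to every estimator. Section 3.2 proves the matching guarantees.

We first record how the likelihood behaves on the sphere. Densities are taken with respect to uniform probability measures, so $L$ is smooth and positive. Joining multiplies likelihoods. Along a stem, $L$ solves $\partial_tL=\frac12\Delta L$ in the variable $x$. Put
$$
g=\log L,\qquad u=|\nabla g|^2,\qquad H=\nabla^2g,
$$
with all derivatives in $x$. By rotational symmetry, $M_m=\mathbb E_xu^m$ does not depend on $x$. Therefore
$$
M_m=\iint Lu^m\,dx\,dy,
$$
where $L\,dx\,dy$ is a probability measure. We call $I=M_1$ the Fisher information. It is positive, because $P_x$ depends on $x$.

Along a stem, $\partial_tg=(\Delta g+u)/2$. The Ricci curvature is $d-1$, so Bochner's formula gives
$$
\partial_tu=\tfrac12\Delta u+\langle\nabla g,\nabla u\rangle-|H|^2-(d-1)u.
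$$
Integration by parts then yields, for integers $m\ge1$,
$$
M_m'=-\iint L\Big[mu^{m-1}\big(|H|^2+(d-1)u\big)+\tfrac{m(m-1)}2u^{m-2}|\nabla u|^2\Big]dx\,dy. \tag{3.1}
$$

### 3.1 Necessary condition

**Theorem 3.2.** *Under spherical BM and BBM, the Fisher information at every root state is at most $C/c_d$.*

We need the following inequality. Without its last term it is due to Bakry and Émery (1985), and the remainder is of the kind found in Dolbeault et al. (2014). We include a proof.

**Lemma 3.3.** *For every smooth $g$ on $S^d$, with $u=|\nabla g|^2$ and $H=\nabla^2g$,*
$$
\int e^g|H|^2\ge\int e^gu+c_d\int e^gu^2.
$$

*Proof.* Let $a,b,h,i,q$ be the integrals against $e^g\,dx$ of $|H|^2$, $H(\nabla g,\nabla g)$, $u\Delta g$, $u$ and $u^2$, respectively. Integrating $\operatorname{div}(e^gu\nabla g)$ gives
$$
q+2b+h=0. \tag{3.2}
$$
For $v=e^{g/2}$ we have $\nabla^2v=\frac v2(H+\frac12\nabla g\otimes\nabla g)$.

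If $d=1$, then $h=b=-q/3$. Wirtinger's inequality $\int(v'')^2\ge\int(v')^2$ reads $a+b+q/4\ge i$. Thus $a\ge i+q/12$, and $c_1=1/12$.

Let $d\ge2$. The integrated Bochner identity $\int|\nabla^2v|^2=\int(\Delta v)^2-(d-1)\int|\nabla v|^2$ becomes
$$
\int e^g(\Delta g)^2=a+b-h+(d-1)i. \tag{3.3}
$$
For every real $\mu$, comparing a matrix with its trace gives
$$
d\,|H+\mu\nabla g\otimes\nabla g|^2\ge(\Delta g+\mu u)^2.
$$
Integrate this against $e^g$ and use (3.2) and (3.3):
$$
(d-1)(a-i)\ge\big[3-2(d+2)\mu\big]b+\big[1-2\mu-(d-1)\mu^2\big]q.
$$
For $\mu=3/(2(d+2))$, the first bracket vanishes and the second equals $(d-1)c_d$. ∎

*Proof of Theorem 3.2.* Consider the sphere, and apply Lemma 3.3 for each fixed $y$. By (3.1) and Jensen's inequality, along a stem,
$$
I'\le-dI-c_dM_2\le-dI-c_dI^2.
$$
Hence $J=1/(c_dI)$ satisfies $J'\ge dJ+1$. By (2.1), $R$ satisfies the same relation with equality. So adding a stem preserves $J\ge R$. For a stem above a single leaf, start the comparison at a length $t_0>0$, use $J(t_0)\ge0$, and let $t_0\downarrow0$.

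When two trees are joined, their scores $\nabla g$ are independent and centered under $P_x$. The Fisher informations therefore add, as do the conductances. Induction gives $I\le C/c_d$.

The BBM observations are a function of the observations on $S^1$, and taking a function of the data cannot increase Fisher information. ∎

Integrating along a geodesic and using $\int|\nabla L|\,dy\le\sqrt I$, we obtain
$$
d_{\rm TV}(P_x,P_{x'})\le\frac{\mathrm{dist}(x,x')}{2\sqrt{c_dR}}. \tag{3.4}
$$
This proves the upper bound in Theorem 3.1(i).

Next choose two admissible states at distance $\delta=\min(1,\sqrt R)/K$, with $K$ so large that (3.4) is at most $1/2$. Under one of these states, any estimator errs by at least $\delta/2$ with probability at least $1/4$. This proves the lower bound in (ii). If $C_d(\mathbb T_n)$ is bounded along a subsequence, the two states can be fixed along it. This proves necessity in (iii).

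### 3.2 Sufficient condition

The proof combines a statistic that separates root states with a bound on the oscillation of the likelihood.

**A linear statistic.** Let $\theta$ attain $R$. On the sphere, put
$$
W=\sum_i\theta_ie^{dt_i/2}Y_i\in\mathbb R^{d+1}.
$$
This is the eigenfunction average of Vu et al. (2022), with the flow weights of Evans et al. (2000).

Fix a unit vector $v$. Along a lineage, $e^{ds/2}\langle v,Y(s)\rangle$ is a martingale whose quadratic variation grows at rate at most $e^{d\cdot s}$. Under $P_x$, the variable $\langle v,W-x\rangle$ is the sum over edges of $\theta_e$ times the increment of this martingale on $e$. Run through the edges one at a time, parents first. The sum is then the final value of a continuous martingale with quadratic variation at most $R$. Consequently,
$$
\mathbb E_xW=x,\qquad \operatorname{Var}_x\langle v,W\rangle\le R,\qquad P_x\big(|\langle v,W-x\rangle|\ge r\big)\le2e^{-r^2/(2R)}. \tag{3.5}
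$$
Under BBM, the first coordinate $W_1=\sum_i\theta_ie^{t_i/2}\cos Y_i$ is observable. It satisfies the same bounds, with mean $\cos x$.

Take two antipodal states $x,x'$ at which $W_1$ has means $1$ and $-1$. Under BBM these are $0$ and $\pi$. By the Cauchy–Schwarz inequality,
$$
4=\Big(\int W_1\,(L(x)-L(x'))\,dy\Big)^2\le2d_{\rm TV}(P_x,P_{x'})\cdot2(1+R).
$$
This completes the proof of (i).

**Moments of the score.** In dimension $d\ge2$, Fisher information alone does not control the supremum of the likelihood. We need higher moments.

**Lemma 3.4.** *Under spherical BM, for each integer $m\ge1$ there is $K_m=K_m(d)$ such that every tree satisfies*
$$
M_m\le K_mG_m(C),\qquad G_m(C)=C(1+C)^{m-1}.
$$

*Proof.* Theorem 3.2 gives $K_1=1/c_d$. Let $m\ge2$, and assume the claim for smaller indices and all trees. Put
$$
B=\sqrt d+2m-2,\qquad K_m=K_{m-1}\max(mdB^2,\,4^mK_1).
$$
We show that both tree operations preserve the claim.

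*Stems.* Integration by parts gives
$$
M_m=-\iint L\big[u^{m-1}\Delta g+2(m-1)u^{m-2}H(\nabla g,\nabla g)\big]\le B\iint Lu^{m-1}|H|.
$$
By the Cauchy–Schwarz inequality and (3.1),
$$
M_m'\le-\frac{M_m^2}{B^2M_{m-1}}.
$$
By (2.1), $(\log G_m(C))'\ge-md(1+C)$. Using the bound on $M_{m-1}$, we see that $z=G_m(C)/M_m$ satisfies
$$
z'\ge(1+C)\Big(\frac1{B^2K_{m-1}}-mdz\Big)\ge-md(1+C)\Big(z-\frac1{K_m}\Big).
$$
Thus $z\ge1/K_m$ is preserved. Above a single leaf, for $0<t_0<t$, we have
$$
z(t)-\frac1{K_m}\ge-\frac1{K_m}\exp\Big(-md\int_{t_0}^t(1+C)\Big).
$$
There $C(t)\sim1/t$ as $t\downarrow0$, so the right side tends to zero as $t_0\downarrow0$.

*Joins.* Let the two trees have conductances $C_1,C_2$, with $C=C_1+C_2$, and scores $U_1,U_2$. Expand
$$
|U_1+U_2|^{2m}=\big(|U_1|^2+2\langle U_1,U_2\rangle+|U_2|^2\big)^m.
$$
The coefficients sum to $4^m$. Terms that are linear in either score have mean zero. Every other mixed monomial is at most $|U_1|^2|U_2|^{2m-2}+|U_1|^{2m-2}|U_2|^2$ in absolute value. Independence therefore gives
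$$
M_m\le K_m\big[G_m(C_1)+G_m(C_2)\big]+2\cdot4^mK_1K_{m-1}\,C_1C_2(1+C)^{m-2}.
$$
On the other hand,
$$
G_m(C)-G_m(C_1)-G_m(C_2)=\sum_{j=1}^2C_j\big[(1+C)^{m-1}-(1+C_j)^{m-1}\big]\ge2C_1C_2(1+C)^{m-2}.
$$
Hence $M_m\le K_mG_m(C)$. ∎

**From tests to the MLE.** The next lemma will also be used in Section 4.

**Lemma 3.5.** *Let $0<\varepsilon\le1$ and $\delta\ge2\varepsilon$. Assume one of the following.*

*(a) The parameter space is $S^d$, $L$ is smooth and positive, and for some $p>d$ we have $\mathbb E_x|\nabla\log L|^{2p}\le K_0\varepsilon^{-2p}$ for all $x$.*

*(b) The parameter space is a closed interval of length at least one, $L$ is continuously differentiable, and the Fisher information is at most $K_0\varepsilon^{-2}$. In this case set $d=1$.*

*Then, for every event $A$ determined by the leaves,*
$$
P_\rho\Big(\sup_{\mathrm{dist}(x,\rho)\ge\delta}L(x)\ge L(\rho)\Big)\le P_\rho(A^c)+K\varepsilon^{-d}\int_{\mathrm{dist}(x,\rho)\ge\delta/2}\sqrt{P_x(A)}\,dx, \tag{3.6}
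$$
*where $K$ depends only on $d$, $p$ and $K_0$.*

*Proof.* In case (a), let $\mathcal B$ be a ball of radius $\varepsilon$. Morrey's inequality for $L^{1/p}$ gives
$$
\sup_{\mathcal B}L\le K\varepsilon^{-d}\int_{\mathcal B}L\,\big(1+\varepsilon^p|\nabla\log L|^p\big)\,dx.
$$
In case (b), let $\mathcal B$ be an interval of length $\varepsilon$, and use $\sup_{\mathcal B}L\le\int_{\mathcal B}(L/\varepsilon+|L'|)\,dx$. In both cases, integrating over $y\in A$ and applying the Cauchy–Schwarz inequality gives
$$
\int_A\sup_{\mathcal B}L\,dy\le K\varepsilon^{-d}\int_{\mathcal B}\sqrt{P_x(A)}\,dx.
$$
Cover $F=\{x:\mathrm{dist}(x,\rho)\ge\delta\}$ by such sets, with bounded overlap, all at distance at least $\delta/2$ from $\rho$. The left side of (3.6) is at most $P_\rho(A^c)+\int_A\sup_FL\,dy$. Summing over the cover finishes the proof. ∎

*Completion of the proof of Theorem 3.1.* The state space is bounded, so we may assume $R\le1$. Put $\varepsilon=\sqrt R$.

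On the sphere, Lemma 3.4 with $m=d+1$ verifies condition (a) with $p=d+1$. Take $A=\{|W-\rho|\le\delta/(2\pi)\}$. Euclidean distance is at least $2/\pi$ times geodesic distance. So if $\mathrm{dist}(x,\rho)\ge\delta/2$, the event $A$ implies $|W-x|\ge\mathrm{dist}(x,\rho)/\pi$. By (3.5), applied to each coordinate,
$$
P_\rho(A^c)\le Ke^{-\delta^2/(KR)},\qquad P_x(A)\le Ke^{-\mathrm{dist}(x,\rho)^2/(KR)}.
$$
Substituting these in (3.6) with $\delta=r\sqrt R$ gives
$$
P_\rho\big(\mathrm{dist}(\hat\rho,\rho)\ge r\sqrt R\big)\le Ke^{-r^2/K},\qquad r\ge2. \tag{3.7}
$$
This proves the upper bound in (ii) and sufficiency in (iii).

Under BBM, Theorem 3.2 verifies condition (b). Let $\eta(x)=|\cos x-\cos\rho|$, and let $\eta_0>0$ be its minimum over $|x-\rho|\ge\delta/2$. Take $A=\{|W_1-\cos\rho|\le\eta_0/2\}$. For these $x$,
$$
P_\rho(A^c)\le2e^{-\eta_0^2/(8R)},\qquad P_x(A)\le2e^{-\eta(x)^2/(8R)}.
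$$
For fixed $\delta$, the right side of (3.6) is at most $KR^{-1/2}e^{-\eta_0^2/(16R)}$, which tends to zero with $R$. This proves consistency at every $\rho\in[0,\pi]$.

If $\rho$ lies in a fixed closed interval in $(0,\pi)$, then $\eta(x)\ge|x-\rho|/K$ for all $x\in[0,\pi]$. We obtain (3.7) as before, which proves (ii). ∎

## 4 Applications

### 4.1 Bounded and spherical Brownian motion models

Theorem 3.1 gives exact thresholds on the standard families of growing trees.

**Theorem 4.1.** *Consider spherical BM or BBM.*

*(i) On the $b$-ary tree with $n$ levels and edges of length $\tau$, $D\to0$ as $n\to\infty$ if $be^{-d\tau}\le1$. Otherwise $D$ is bounded away from zero.*

*(ii) On a Yule tree with speciation rate $\lambda$, grown for time $t$, $D\to0$ almost surely as $t\to\infty$ if $\lambda\le d$. Otherwise $D$ is almost surely bounded away from zero.*

*Proof.* In (i), the uniform flow is optimal. Hence $R_d$ is a constant multiple of $\sum_{k=1}^n(e^{d\tau}/b)^k$, and Theorem 3.1(i) applies.

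In (ii), let $N(s)$ be the number of lineages at depth $s$. Almost surely, $e^{-\lambda s}N(s)$ has a finite positive limit. The squared flows through these lineages sum to at least $1/N(s)$, so
$$
R_d\ge\int_0^t\frac{e^{d\cdot s}}{N(s)}\,ds.
$$
This diverges if $\lambda\le d$.

For $\lambda>d$, give all leaves equal weight. Since $\mathbb EN(s)=e^{\lambda s}$ and $\mathbb EN(s)^2\le2e^{2\lambda s}$,
$$
\mathbb E\big[N(t)^2R_d\big]\le\int_0^te^{d\cdot s}e^{\lambda s}\,2e^{2\lambda(t-s)}\,ds\le\frac{2e^{2\lambda t}}{\lambda-d}.
$$
Fatou's lemma gives $\liminf_tR_d<\infty$ almost surely. Since $R_d$ increases with $t$, it is bounded. ∎

For BBM with variance $\sigma^2$ on an interval of length $\ell$, the critical speciation rate is therefore $\pi^2\sigma^2/\ell^2$. For dispersal with generator $\sigma^2\Delta/2$ on a globe of radius $r$, it is $2\sigma^2/r^2$. At or below these rates, the leaves eventually carry no information about the origin.

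### 4.2 Ornstein–Uhlenbeck model

This case is elementary. Let $\alpha$ be the selection strength and $\mu$ the optimum. The variables $e^{\alpha t_i}(Y_i-\mu)$ are jointly Gaussian, with mean $\rho-\mu$ and covariances $\sigma^2\int_0^{t_{ij}}e^{2\alpha s}ds$. The MLE is a sufficient statistic with law $\mathcal N(\rho,\sigma^2R_{2\alpha})$. Thus Theorem 3.1(iii) holds with $C_{2\alpha}$ in place of $C_d$.

### 4.3 Reflected Brownian motion and Cox–Ingersoll–Ross models

We treat both models through the diffusion
$$
dX=(\nu-\alpha X)\,dt+\sigma\sqrt X\,dB,\qquad \nu>0,\quad\alpha\ge0. \tag{4.1}
$$
The CIR model has $\alpha>0$ and $\nu=\alpha\mu$. The square of an RBM has $\alpha=0$ and $\nu=\sigma^2/4$. Squaring the data and the parameter transforms the MLE in the same way.

We use the classical transition law (Cox et al., 1985). Put $\beta_t=\frac{\sigma^2}2\int_0^te^{-\alpha s}ds$. Given $X(0)=x$,
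$$
X(t)\overset{\rm law}=\Gamma+E_1+\dots+E_N. \tag{4.2}
$$
Here $\Gamma$ is gamma distributed with shape $2\nu/\sigma^2$ and scale $\beta_t$. The $E_j$ are exponential with mean $\beta_t$, and $N$ is Poisson with mean $xe^{-\alpha t}/\beta_t$. All these variables are independent.

**Lemma 4.2.** *For every tree, there are probability densities $p_k$, not depending on $x$, such that*
$$
L(x;y)=\sum_{k\ge0}e^{-qx}\frac{(qx)^k}{k!}\,p_k(y),\qquad q=\frac2{\sigma^2}\,C_\alpha(\mathbb T).
$$
*In particular, the Fisher information for $z=\sqrt x$ is at most $4q$.*

*Proof.* The claim says that the data depend on $x$ only through a Poisson count with mean $qx$. For one edge, this is (4.2). At a join, the sum of the two counts is Poisson, and their law given the sum does not involve $x$.

Now add a stem. Given $X(t)$, the old count is Poisson with mean $qX(t)$. Split it according to the summands in (4.2). Each $E_j$ makes a nonzero contribution with probability $q\beta_t/(1+q\beta_t)$. By thinning, the number of nonzero contributions is Poisson with mean $\tilde qx$, where
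$$
1/\tilde q=e^{\alpha t}(1/q+\beta_t).
$$
Given this number, the law of the old count does not involve $x$. The displayed recursion is that of $\sigma^2R_\alpha/2$.

Finally, a Poisson count with mean $qz^2$ has Fisher information $4q$ for $z$. ∎

**Theorem 4.3.** *Consider any sequence of trees with heights at most $h^*<\infty$. Under each of the OU, RBM, BBM, CIR and spherical BM models, the following are equivalent:*

1. *a consistent estimator exists;*
2. *the MLE is consistent;*
3. *$R_0(\mathbb T_n)\to0$.*

*For nested trees, they are also equivalent to the big bang condition. When they hold, the error of the MLE is $O_P(\sqrt{R_0})$ at every interior state.*

*Proof.* We have $R_0\le R_\kappa\le e^{\kappa h^*}R_0$. So Section 3 and Section 4.2 cover three of the models. The statement about nested trees follows from the theorem of Ho and Dinh. It remains to treat (4.1), where constants may depend on the model and on $h^*$.

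Use the parameter $z=\sqrt x$ and write $R=R_0$. By Lemma 4.2, $L$ is smooth in $z$ for almost every $y$, and the Fisher information is at most $K/R$. The argument following (3.4) proves that $R\to0$ is necessary.

For sufficiency, let $R\le1$, let $\theta$ attain $R$, and put
$$
W=\sum_i\theta_i\Big(e^{\alpha t_i}X_i-\nu\int_0^{t_i}e^{\alpha s}ds\Big).
$$
As in Section 3.2, $W-x$ is the final value of a continuous martingale. Its quadratic variation is $\sigma^2\sum_e\theta_e^2\int_ee^{2\alpha s}X(s)\,ds$. By (4.2), $\|X(s)\|_2\le K(1+x)$ for $s\le h^*$. The Burkholder–Davis–Gundy and Minkowski inequalities give
$$
\mathbb E_x(W-x)^4\le KR^2(1+x)^2.
$$

Let $z_0^2$ be the true state of (4.1). If $|z-z_0|\ge\delta/2$, then
$$
|z^2-z_0^2|\ge\eta:=\tfrac\delta2\max(z_0,\tfrac\delta2).
$$
Take $A=\{|W-z_0^2|\le\eta/2\}$ and $\varepsilon=\sqrt R$ in Lemma 3.5(b). By Markov's inequality, the right side of (3.6) is at most
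$$
\frac{KR^2(1+z_0^2)^2}{\eta^4}+K\sqrt R\int_{z\ge0,\ |z-z_0|\ge\delta/2}\frac{1+z^2}{(z^2-z_0^2)^2}\,dz.
$$
The integral is finite, so the bound tends to zero for fixed $\delta$. With probability tending to one, the continuous function $L$ therefore attains its maximum, and does so only within $\delta$ of $z_0$.

If $z_0>0$, the integrand is at most a constant times $(z-z_0)^{-2}$. For $\delta=r\sqrt R$, the bound is then $O(r^{-4}+r^{-1})$, with a constant depending on $z_0$. This gives the rate. ∎

### 4.4 The Cox–Ingersoll–Ross model on tall trees

Under the CIR model, the best variance of the statistic $W$ above is of order $R_{2\alpha}$ on any tree, for each fixed $\rho>0$. Indeed, $\mathbb EX(s)$ lies between $\rho$ and $\mu$. Theorem 3.1 thus suggests the criterion $C_{2\alpha}\to\infty$. This condition is sufficient, but it need not be necessary. The proof adapts the large-degree approach of Sly (2011).

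**Theorem 4.4.** *Under the CIR model with $\sigma^2>\alpha\mu$, there is a nested sequence of trees with bounded $C_{2\alpha}$ on which a consistent estimator exists.*

*Proof.* Let $\xi$ have the stationary gamma law, and put $\psi(x)=(x-\mu)/\sqrt{\operatorname{Var}\xi}$. Its skewness $\gamma=\mathbb E\psi(\xi)^3$ satisfies $\gamma^2=2\sigma^2/(\alpha\mu)>2$.

Let $G$ be an independent standard normal variable and $V=\sqrt w\,\psi(\xi)+G$. Project $\psi(\xi)$ in $L^2$ onto $V$ and $V^2-\mathbb EV^2$. The squared norm of the projection is
$$
m=\frac w{1+w}+\frac{w^2\gamma^2}{2+o(1)}=w+\Big(\frac{\gamma^2}2-1\Big)w^2+o(w^2),\qquad w\downarrow0.
$$
Fix $w$ with $m>w$. Normalizing the projection gives a quadratic polynomial $Q$ with
$$
\mathbb EQ(V)=0,\qquad\mathbb EQ(V)^2=1,\qquad\mathbb E[Q(V)\psi(\xi)]=\sqrt m.
$$

We construct trees $\mathbb T^j$ and statistics $U^j$, all depending on an edge length $t$.

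- The tree $\mathbb T^0$ is a star with $n_0=\lceil we^{2\alpha t}\rceil$ leaves, and $U^0=n_0^{-1/2}\sum_i\psi(X_i)$.
- The tree $\mathbb T^{j+1}$ joins $n=\lceil(w/m)e^{2\alpha t}\rceil$ copies of $\mathbb T^j$, each on a stem of length $t$.
- The statistic $U^{j+1}$ is $n^{-1/2}$ times the sum of the copies of $Q(U^j)$. Each copy is centered by its exact mean under a stationary root.

We claim that, for fixed $j$ and $l$, $\mathbb E_x(U^j)^l$ is a polynomial in $x$ of bounded degree, which converges coefficientwise to $\mathbb E(\sqrt w\,\psi(x)+G)^l$ as $t\to\infty$.

The CIR semigroup has polynomial eigenfunctions of degrees $k=0,1,\dots$, with eigenvalues $e^{-k\alpha t}$. So a polynomial $f$ with bounded degree and coefficients satisfies, coefficientwise,
$$
\mathbb E_xf(X(t))=\mathbb Ef(\xi)+e^{-\alpha t}\,\mathbb E[f(\xi)\psi(\xi)]\,\psi(x)+O(e^{-2\alpha t}).
$$
Assume the claim for $j$, and apply this expansion to the conditional moments of the centered $Q(U^j)$. The mean of $U^{j+1}$ tends to $\sqrt{w/m}\sqrt m\,\psi(x)$, and its variance tends to one. Its cumulant of order $l\ge3$ is $O(n^{1-l/2})$. This proves the claim for $j+1$. The same calculation with $\psi(X_i)$ as the summand proves it for $j=0$.

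A stem multiplies $C_{2\alpha}$ by at most $e^{-2\alpha t}$. Hence
$$
\limsup_{t\to\infty}C_{2\alpha}(\mathbb T^j)\le2\alpha w(w/m)^j.
$$
For each $j\ge1$, choose $t$ so large that $C_{2\alpha}(\mathbb T^j)\le3\alpha w(w/m)^j$ and, for all $x\in[0,j]$,
$$
|\mathbb E_xU^j-\sqrt w\,\psi(x)|\le1/j,\qquad\operatorname{Var}_xU^j\le2.
$$
Join $\mathbb T^1,\dots,\mathbb T^J$ at the root. The conductances of these nested trees are bounded, because $w<m$. The $U^j$ are independent given $\rho$, so their average converges in $L^2$ to $\sqrt w\,\psi(\rho)$. Inverting $\psi$ gives a consistent estimator. ∎

## 5 Discussion and Conclusion

For bounded and spherical BM, one resistance describes ancestral state reconstruction on every tree. Information disappears when it tends to infinity, and consistent estimation is possible when it tends to zero. In the latter case it gives the order of the squared error of the MLE. It can be computed in one pass through the tree before any trait is measured.

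On trees of bounded height, all the resistances $R_\kappa$ are comparable, which explains why so many models share the big bang condition. On tall trees the models separate. Theorem 4.4 shows that a linearly evolving mean, which is the central assumption of Vu et al., does not make eigenfunction averages optimal.

Some questions remain open. We have not found an exact criterion for RBM or CIR on trees of unbounded height. Our results on the MLE cover the named models, rather than every process satisfying the abstract assumptions of Vu et al. We have also assumed throughout that the edge lengths and model parameters are known.
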